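# A Short Proof of the Error Bound for Temporal NetMF Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's temporal embedding method ATNMF tracks a rank-$k$ approximation of the normalised adjacency matrix of an undirected network without isolated nodes. Its main theorem gives a multi-step update formula and an error bound for the NetMF matrix, whose logarithm is clipped as usual. We give a short, self-contained proof with the same constants. Node and edge events are treated together, and one identity for the Frobenius norm controls both the truncation and the filter.

If eigenvalues are selected by magnitude, the initial approximation is arbitrary. If they are selected by value, as in Li's dissertation, we cover all events allowed there, provided the initial approximation is positive semidefinite. The original proof uses this condition without stating it, and we show that the bound is false if it is omitted.

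# Chapter 1. Introduction

A network embedding represents each node by a short vector. NetMF [1] obtains these vectors by filtering the normalised adjacency matrix, rescaling it, taking a clipped entrywise logarithm and factorising the result. On a temporal network this is too expensive to repeat after every event. Li's method ATNMF [2] instead updates $k$ approximate eigenpairs. Its main guarantee, Theorem 9 of [2], describes the state and bounds the error after any number of events.

Updates of this kind go back to Zha and Simon [3]. Dhanjal, Gaudel and Clémençon [4] developed a symmetric version. They wrote node insertion as a low-rank change of a padded matrix, and observed that the update is the rank-$k$ truncation of the previous approximation plus the change. Deng et al. [5] expressed the new basis as a linear transform of the old one plus a sparse correction. Fareed and Singler [6] and Staykov [7] bounded the error of incremental SVD by adding up the discarded parts. We use all of these ideas.

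## 1.1 Motivation

The only earlier proof of Li's theorem that we know is the one in [2]. It starts from two block-matrix lemmas with five cases in total, and proves separate theorems for node and edge events. Weyl's inequality is applied to two explicit core matrices and then to the updated approximation. Finally, differences of matrix powers are expanded telescopically.

The core matrices are useful for computation, but the error bound has a simpler explanation. After rescaling for the new degrees, the old approximation still has rank at most $k$. It is therefore a candidate in the approximation problem that the truncation solves, so the truncation loses no more than the event adds.

## 1.2 Contributions and Paper Structure

We turn this observation into a proof that needs only the spectral theorem and elementary norm inequalities. It uses no QR factorisation, core matrix, Weyl inequality or expansion of matrix powers.

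Our one tool is the identity behind the Hoffman–Wielandt inequality [8]. It yields the Eckart–Young theorem [9], its semidefinite variant [10], and the Frobenius Lipschitz estimate for matrix functions [11, 12]. These facts are classical, and we prove what we need of them in Lemma 1. The contribution is the reduction of Li's theorem to that lemma.

Two points in the original statement must be made explicit.

1. **The logarithm is clipped.** The matrices can have zero or negative entries, so we use $\log\max(\cdot,1)$. This is the convention of NetMF and of the inequality invoked at the end of Li's proof.
2. **Sorting by value requires a sign condition.** Eqn. (4.14) of [2] treats two appended zero eigenvalues as the smallest ones. This presumes that the retained eigenvalues are nonnegative. We assume it at the starting time only, and prove that it persists.

Chapter 2 fixes notation. Chapter 3 proves the theorem and derives a sharper bound for networks whose weights never decrease, started from an approximation of spectral norm at most one. Chapter 4 concludes. Appendix A matches our notation with the formulas of [2]. Appendix B gives a counterexample without the sign condition, and a corrected bound that does not need it.

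# Chapter 2. Background

## 2.1 The NetMF Matrix and Its Filter

Each $G_t$ is an undirected network with nonnegative weights and no isolated nodes. It has adjacency matrix $A_t$, degree matrix $D_t$, minimum degree $d_{\min,t}$ and volume $\operatorname{vol}(G_t)=\operatorname{tr}D_t$. Put $S_t=D_t^{-1/2}A_tD_t^{-1/2}$.

Any symmetric, entrywise nonnegative $A$ with degree matrix $D$ satisfies

$$v^\top(D\pm A)v=\tfrac12\sum_{i,j}A[i,j]\,(v_i\pm v_j)^2\ge0. \tag{2.1}$$

This gives the standard bound $\|S_t\|_2\le1$.

The method stores $\widehat S_t=U_t\Lambda_tU_t^\top$, where $U_t$ has $k$ orthonormal columns and $\Lambda_t$ is diagonal. Its error is $E_t=\|S_t-\widehat S_t\|_F$.

Fix $b_{\rm neg}>0$ and a filter $f(x)=\sum_{r=1}^Tw_rx^r$ with $w_r\ge0$ and $\sum_rw_r=1$. The exact and approximate pre-log matrices are

$$M_t=\frac{\operatorname{vol}(G_t)}{b_{\rm neg}}D_t^{-1/2}f(S_t)D_t^{-1/2},\qquad \widehat M_t=\frac{\operatorname{vol}(G_t)}{b_{\rm neg}}D_t^{-1/2}f(\widehat S_t)D_t^{-1/2}.$$

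Let $\log^\circ$ apply $x\mapsto\log\max(x,1)$ to every entry. This function is 1-Lipschitz, and $\|D_t^{-1/2}\|_2^2=1/d_{\min,t}$. Hence, as in [1],

$$\|\log^\circ M_t-\log^\circ\widehat M_t\|_F\le\|M_t-\widehat M_t\|_F\le\frac{\operatorname{vol}(G_t)}{b_{\rm neg}d_{\min,t}}\|f(S_t)-f(\widehat S_t)\|_F. \tag{2.2}$$

## 2.2 Node and Edge Events

Let $G_t$ have $n$ nodes. Both kinds of event take the form

$$A_{t+1}=JA_tJ^\top+xy^\top+yx^\top.$$

For an edge event, $J=I_n$. For a new node with incidence vector $b$, take $J=\binom{I_n}{0}$, $x=Jb$ and $y=e_{n+1}$. Define

$$W=D_{t+1}^{-1/2}JD_t^{1/2},\qquad \widehat X=(\hat x\ \ \hat y)=D_{t+1}^{-1/2}(x\ \ y),\qquad P=\hat x\hat y^\top+\hat y\hat x^\top.$$

Then

$$S_{t+1}=WS_tW^\top+P. \tag{2.3}$$

The constants of [2] are any number $\beta_t\ge\|W\|_2$ and

$$B_t=\begin{cases}\sqrt2\,\|\hat b\|_2&\text{for a node event},\\ \sqrt2\,\|\widehat X\|_2^2&\text{for an edge event},\end{cases}$$

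where $\hat b=(\mathbf 1^\top b)^{-1/2}(D_t+\operatorname{diag}b)^{-1/2}b$. In the two cases $P$ equals $\begin{pmatrix}0&\hat b\\ \hat b^\top&0\end{pmatrix}$ and $\widehat X\begin{pmatrix}0&1\\1&0\end{pmatrix}\widehat X^\top$ respectively, so

$$\|P\|_F\le B_t. \tag{2.4}$$

# Chapter 3. Event Based Update Scheme

## 3.1 The Updating Method

ATNMF applies (2.3) to the stored approximation and truncates the result. Put

$$Z=W\widehat S_tW^\top,\qquad Y=Z+P,$$

and let $\mathcal K$ be the column space of $(WU_t\ \ \widehat X)$. Since $W$ is injective, $k\le\dim\mathcal K\le k+2$. The symmetric matrices $Y$ and $Z$ have range in $\mathcal K$, and so vanish on $\mathcal K^\perp$.

Choose orthonormal eigenpairs $(\gamma_i,u_i)$ of $Y$ on $\mathcal K$. Sort them either *by value*, $\gamma_1\ge\gamma_2\ge\cdots$, or *by magnitude*, $|\gamma_1|\ge|\gamma_2|\ge\cdots$, breaking ties arbitrarily. The new state is

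$$U_{t+1}=(u_1\ \cdots\ u_k),\qquad \Lambda_{t+1}=\operatorname{diag}(\gamma_1,\dots,\gamma_k).$$

The core matrix of [2] is just the matrix of $Y$ in an orthonormal basis of $\mathcal K$ (Appendix A).

**Definition 1.** *A run starting at time $t$ is* admissible *if one of the following holds:*

- **(V)** *it sorts by value, $\Lambda_t\succeq0$, and $\dim\mathcal K>k$ at every event;*
- **(M)** *it sorts by magnitude.*

The dimension condition excludes no event treated in [2]. Edge events are assumed there to have $\dim\mathcal K=k+2$. For a node event, $e_{n+1}\in\mathcal K$ is orthogonal to the columns of $WU_t$, so the condition is automatic.

## 3.2 An Identity and Its Two Consequences

Let $Y,Z$ be any symmetric operators on a Euclidean space of dimension at least $k$, with orthonormal eigenpairs $(\gamma_i,u_i)$ and $(\mu_j,v_j)$. The matrix $p_{ij}=(u_i^\top v_j)^2$ has all row and column sums equal to one. For any real function $g$,

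$$u_i^\top\big(g(Y)-g(Z)\big)v_j=\big(g(\gamma_i)-g(\mu_j)\big)\,u_i^\top v_j.$$

Squaring and summing gives

$$\|g(Y)-g(Z)\|_F^2=\sum_{i,j}p_{ij}\big(g(\gamma_i)-g(\mu_j)\big)^2. \tag{3.1}$$

**Lemma 1.**

*(i) If $\|Y\|_2,\|Z\|_2\le\rho$, then $\|f(Y)-f(Z)\|_F\le f'(\rho)\,\|Y-Z\|_F$.*

*(ii) Let $\operatorname{rank}Z\le k$. Suppose that the $\gamma_i$ are sorted by magnitude, or that they are sorted by value and $Z\succeq0$. Then $\sum_{i>k}\gamma_i^2\le\|Y-Z\|_F^2$.*

*Proof.* (i) Since $w_r\ge0$, we have $|f'|\le f'(\rho)$ on $[-\rho,\rho]$. Compare (3.1) for $g=f$ and for $g(x)=x$ term by term.

(ii) Number the $\mu_j$ so that $\mu_j=0$ for $j>k$. Let $h_i=\gamma_i^2$ when sorting by magnitude, and $h_i=\max(\gamma_i,0)^2$ when sorting by value. Then $h_i$ is nonincreasing in $i$, and $h_i\le\gamma_i^2$. Moreover,

$$(\gamma_i-\mu_j)^2\ge\gamma_i^2-h_i,$$

because either the right side is zero or $\gamma_i<0\le\mu_j$.

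The weights $q_i=\sum_{j\le k}p_{ij}$ lie in $[0,1]$ and sum to $k$, so $\sum_iq_ih_i\le\sum_{i\le k}h_i$. Applying the displayed inequality to the terms with $j\le k$ in (3.1), we obtain

$$\|Y-Z\|_F^2\ \ge\ \sum_i\gamma_i^2-\sum_iq_ih_i\ \ge\ \sum_i\gamma_i^2-\sum_{i\le k}h_i\ \ge\ \sum_{i>k}\gamma_i^2.\qquad\square$$

## 3.3 One Step Update

We return to the matrices $Y$ and $Z$ of Section 3.1.

**Lemma 2 (One Step Update).** *Consider the first event of an admissible run starting at time $t$.*

*(i) We have $U_{t+1}=M_t^LU_tM_t^R+\Delta M_t$, where $M_t^L=W$, $M_t^R$ is $k\times k$, and the nonzero rows of $\Delta M_t$ lie in $\operatorname{supp}x\cup\operatorname{supp}y$.*

*(ii) We have $E_{t+1}\le\beta_t^2E_t+B_t$ and $\|\widehat S_{t+1}\|_2\le1+\beta_t^2E_t$.*

*(iii) The rest of the run is admissible. Hence (i) and (ii) hold at every event.*

*Proof.* (i) The columns of $U_{t+1}$ lie in $\mathcal K$. Thus $U_{t+1}=WU_tM_t^R+\widehat XN$ for some coefficient matrices $M_t^R$ and $N$. Put $\Delta M_t=\widehat XN$.

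(ii) By (2.3), $S_{t+1}-Y=W(S_t-\widehat S_t)W^\top$, so

$$\|S_{t+1}-Y\|_F\le\beta_t^2E_t.$$

The matrix $Z$ has rank at most $k$, and $Z\succeq0$ in case (V). Lemma 1(ii) on $\mathcal K$ and (2.4) give

$$\|Y-\widehat S_{t+1}\|_F=\Big(\sum_{i>k}\gamma_i^2\Big)^{1/2}\le\|Y-Z\|_F=\|P\|_F\le B_t.$$

Adding these two estimates bounds $E_{t+1}$. Discarding eigenvalues cannot increase the spectral norm, so

$$\|\widehat S_{t+1}\|_2\le\|Y\|_2\le\|S_{t+1}\|_2+\|S_{t+1}-Y\|_F\le1+\beta_t^2E_t.$$

(iii) Only case (V) needs an argument. For $v\perp\hat x$ we have $v^\top Yv=v^\top Zv\ge0$. Every two-dimensional subspace contains such a nonzero $v$, so $Y$ has at most one negative eigenvalue. If there is one, it is sorted last, and it is discarded because $\dim\mathcal K>k$. Hence $\Lambda_{t+1}\succeq0$. $\square$

## 3.4 Multi-Step Update

Define

$$\varepsilon_s=\Big(\prod_{i=0}^{s-1}\beta_{t+i}^2\Big)E_t+\sum_{i=0}^{s-1}\Big(\prod_{j=i+1}^{s-1}\beta_{t+j}^2\Big)B_{t+i}.$$

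Empty products equal one, or the identity matrix. Subtracting $B_{t+s-1}$ from $\varepsilon_s$ removes the term $i=s-1$, so the bound below is exactly Eqn. (4.42) of [2].

**Theorem 1 (Li [2], Theorem 9).** *For an admissible run starting at time $t$ and every $s\ge1$, the following hold.*

*(i) The approximation at time $t+s$ is*

$$\widehat M_{t+s}=\frac{\operatorname{vol}(G_{t+s})}{b_{\rm neg}}D_{t+s}^{-1/2}U_{t+s}f(\Lambda_{t+s})U_{t+s}^\top D_{t+s}^{-1/2},$$

*where $U_{t+s}=M^L_{t:t+s}U_tM^R_{t:t+s}+\Delta M_{t:t+s}$ and*

$$M^L_{a:c}=M^L_{c-1}\cdots M^L_a,\qquad M^R_{a:c}=M^R_a\cdots M^R_{c-1},$$

$$\Delta M_{t:t+s}=\sum_{j=0}^{s-1}M^L_{t+j+1:t+s}\,\Delta M_{t+j}\,M^R_{t+j+1:t+s}.$$

*(ii) Its error satisfies*

$$\boxed{\ \|\log^\circ M_{t+s}-\log^\circ\widehat M_{t+s}\|_F\le\frac{\operatorname{vol}(G_{t+s})}{b_{\rm neg}d_{\min,t+s}}\;\varepsilon_s\sum_{r=1}^Trw_r\,(1+\varepsilon_s-B_{t+s-1})^{r-1}.\ } \tag{3.2}$$

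*The same bound holds for $\|M_{t+s}-\widehat M_{t+s}\|_F$.*

*Proof.* (i) Since $f(0)=0$, we have $f(U\Lambda U^\top)=Uf(\Lambda)U^\top$ whenever $U^\top U=I_k$. The formula for $U_{t+s}$ follows by substituting Lemma 2(i) into itself repeatedly.

(ii) We have $\varepsilon_0=E_t$ and $\varepsilon_{i+1}=\beta_{t+i}^2\varepsilon_i+B_{t+i}$. By Lemma 2(ii) and induction, $E_{t+i}\le\varepsilon_i$ for all $i$. The same lemma gives

$$\|\widehat S_{t+s}\|_2\le\rho:=1+\beta_{t+s-1}^2\varepsilon_{s-1}=1+\varepsilon_s-B_{t+s-1}.$$

Also $\|S_{t+s}\|_2\le1\le\rho$. Lemma 1(i) yields $\|f(S_{t+s})-f(\widehat S_{t+s})\|_F\le\varepsilon_sf'(\rho)$, and (2.2) completes the proof. $\square$

The last factor in (3.2) can grow exponentially with the window size $T$. For growing networks this can be avoided.

**Corollary 1 (Growing Networks).** *Suppose that the run is admissible, that no event decreases a weight, and that $\|\widehat S_t\|_2\le1$. Then*

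$$\|\log^\circ M_{t+s}-\log^\circ\widehat M_{t+s}\|_F\le\frac{\operatorname{vol}(G_{t+s})}{b_{\rm neg}d_{\min,t+s}}\Big(E_t+\sum_{i=0}^{s-1}B_{t+i}\Big)\sum_{r=1}^Trw_r.$$

*Proof.* Degrees do not decrease, so we may take every $\beta_{t+i}=1$. The matrix $\Delta A=xy^\top+yx^\top$ is entrywise nonnegative, with degree matrix $\Delta D=D_{t+1}-JD_tJ^\top$. By (2.1),

$$I\pm Y=W(I\pm\widehat S_t)W^\top+D_{t+1}^{-1/2}(\Delta D\pm\Delta A)D_{t+1}^{-1/2}\succeq0.$$

Hence $\|\widehat S_{t+1}\|_2\le\|Y\|_2\le1$. By induction, the proof of Theorem 1 applies with $\rho=1$. $\square$

The last factor is now at most $T$. The condition $\|\widehat S_t\|_2\le1$ holds whenever the run starts from exact eigenpairs of $S_t$.

# Chapter 4. Conclusion and Future Work

Along an admissible run, an event multiplies the existing error by at most $\beta_t^2$. Truncation adds at most $B_t$, by comparison with the rescaled old approximation. The filter then contributes its scalar Lipschitz constant. These three facts give Li's bound with its original constants.

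The comparison charges each event its full size, even when most of the event is retained. It would be useful to identify classes of event streams for which the accumulated error is provably much smaller.

# Appendix A. The Scheme in Coordinates

This appendix confirms that Section 3.1, with sorting by value, describes the algorithm of [2].

For a node event, rescale the columns of $\widehat X$ to $(J\hat b\ \ e_{n+1})$. The two scale factors are reciprocal, so neither $P$ nor $\mathcal K$ changes. When $\dim\mathcal K=k+2$, the matrix $K$ of [2] is, for both kinds of event, the orthonormal factor in

$$(WU_t\ \ \widehat X)=KF,\qquad F=\begin{pmatrix}R_t&H\\0&R_X\end{pmatrix}.$$

In the notation of [2], an edge event has $H=\widehat U_t^\top\widehat X$. A node event has $H=(z\ \ 0)$ and $R_X=\operatorname{diag}(\alpha,1)$. Therefore

$$Y=KCK^\top,\qquad C=F\begin{pmatrix}\Lambda_t&0&0\\0&0&1\\0&1&0\end{pmatrix}F^\top.$$

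Multiplying out gives the core matrices (4.6) and (4.25) of [2]. For a node event with $\alpha=0$, the $(k+1)$-st column of $K$ and the corresponding row of $F$ are omitted, which gives (4.17).

Thus diagonalising $C$ is the same as diagonalising $Y$ on $\mathcal K$. If $V$ holds the first $k$ eigenvectors of $C$, then $U_{t+1}=KV$. When $\dim\mathcal K=k+2$, the coefficients in Lemma 2(i) are unique and satisfy $\binom{M_t^R}{N}=F^{-1}V$. Back substitution gives the formulas (4.10) and (4.27) of [2].

# Appendix B. The Sign Condition

**Proposition 1.** *With sorting by value and no sign condition, (3.2) can fail. This happens even if the run starts from the $k$ largest exact eigenpairs and $\dim\mathcal K=k+2$ at every event.*

*Proof.* Let $G_0$ consist of ten disjoint edges of weight one, and take $k=18$, $T=1$ and $b_{\rm neg}=10$. Then $S_0=A_0$ has eigenvalues $1$ and $-1$, ten times each. Keeping the 18 largest gives $E_0=\sqrt2$.

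At each time $j=0,1,2,3$, choose coordinate vectors $e_p,e_q$ that complete the columns of $U_j$ to a basis of $\mathbb R^{20}$. Apply the edge event $x=\sqrt\delta\,e_p$, $y=\sqrt\delta\,e_q$, with $\delta>0$ small. Since $W$ is diagonal and invertible, $\mathcal K=\mathbb R^{20}$. We may take $\beta_j=1$, and $B_j\le\sqrt2\,\delta$. As $\delta\to0$, the right side of (3.2) for $t=0$, $s=4$ tends to $2\sqrt2<2.83$.

At each event, $Y=\widehat S_j+O(\delta)$, uniformly in the choices made. By continuity of eigenvalues, each truncation replaces two eigenvalues near $-1$ by zeros. All eight are gone after four events, so the negative part of $\widehat S_4$ tends to zero.

These truncations leave the positive spectral part unchanged. By (3.1) with $g(x)=\max(x,0)$, that part moves by $O(\delta)$ per event. Hence $\widehat S_4$ tends to the positive part of $\widehat S_0$, which is $(I+A_0)/2$.

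It follows that $M_4\to2A_0$ and $\widehat M_4\to I+A_0$. The entries of $I+A_0$ are $0$ or $1$, so its clipped logarithm vanishes. The left side of (3.2) therefore tends to $\sqrt{20}\,\log2>3.09$. $\square$

**Remark (Arbitrary starting approximation).** Write $\Lambda_\tau=\Lambda_\tau^+-\Lambda_\tau^-$ for the decomposition into positive and negative parts. With sorting by value, Theorem 1 holds for every run once each $B_\tau$ is replaced by

$$B_\tau+\beta_\tau^2\|\Lambda_\tau^-\|_F.$$

To see this, apply Lemma 1(ii) with $WU_\tau\Lambda_\tau^+U_\tau^\top W^\top$ in place of $Z$. This matrix is positive semidefinite, has rank at most $k$, and has range in $\mathcal K$. Its distance from $Y$ is at most the displayed quantity. The rest of the proof is unchanged, and Lemma 2(iii) is not needed.

If $\dim\mathcal K=k+2$ at every event, the extra term vanishes after at most $k$ events. Indeed, the quadratic forms of $Y$ and $Z$ agree on $\hat x^\perp$, so $Y$ has at most one more negative eigenvalue than $\Lambda_\tau$, while its two smallest eigenvalues on $\mathcal K$ are discarded.
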